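# Inapproximability of Two-Group Multi-Robot Path Planning on Planar Street Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximability of multi-robot path planning when the robots form two groups and are interchangeable within each group. The graph is a *street grid*: a rectangular grid whose edges are replaced by paths of length $L$, with $N$ vertices in all. For some constant $c>0$, it is NP-hard to distinguish instances solvable in three time steps from instances in which some robot must travel distance $N^c$. Makespan, total arrival time, maximum distance and total distance are all NP-hard to approximate within $N^c$. If the streets are made one-way, the factor rises to $N^{1-\varepsilon}$ for every $\varepsilon>0$. On two-way street grids, the makespan has a polynomial-time $N^{1-\varepsilon}$-approximation for some $\varepsilon>0$ if and only if the closest vector problem has a polynomial-time, polynomial-factor approximation. In terms of $L$, the best ratio for makespan on these grids lies between $\Omega(L)$ and $O(L\log L)$ unless P = NP, whereas individually labeled robots admit ratio $O(\log L)$.

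**Index terms:** multi-robot path planning, hardness of approximation, planar graphs, target assignment, closest vector problem.

## I. Introduction

This paper asks how close to optimal an efficient planner can be when two groups of robots share a planar network of single-lane streets. Each group has a set of goals, and any member may take any of them. We show that the choice of goals can encode an arbitrary system of linear equations over the integers, even when three time steps suffice. As a result, no useful approximation guarantee is possible for any of four standard objectives unless P = NP.

**Motivation and related work.** With one group, the minimum makespan can be computed by network flow [1]. Yu [2] proved that four time and distance objectives are NP-hard on planar graphs, and that the two time objectives remain so with two groups. He asked whether the problems are APX-hard or have approximation schemes. He also attributed the difficulty to robots using the same channels in opposite directions, and recommended designing environments that reduce such sharing.

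Two-group NP-hardness has since been extended to grids with holes [3] and to trees [4]; the latter work also covers total distance. Opposite motion is not needed for NP-hardness of labeled total distance [5]. Makespan is NP-hard to approximate below $4/3$ on general graphs, already with two groups [6], and below $3/2$ for labeled robots on planar graphs [7]. See also [8]. We know of no earlier superconstant lower bound for two groups.

On grids without obstacles, makespan has a constant-factor approximation [9], [10]. Groups cause no extra loss there: one chooses goals by a matching and then solves the labeled problem [9]. The same holds for token swapping [11]. Our results show that on street grids no efficient method of choosing goals can play this role, unless P = NP.

We draw on the hardness of the closest vector problem (CVP). Almost-polynomial factors go back to [12], [13]. Polynomial factors were obtained by OpenAI [14] and sharpened by Song (see [15]).

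**Contributions.** All results concern street grids.

1. With two groups, it is NP-hard to distinguish makespan at most $3$ from maximum distance at least $(L-1)/2>N^c$. All four objectives are NP-hard to approximate within $N^c$ (Theorem 1). This answers the question of [2] for two groups.
2. With two groups and one-way streets, all four objectives are NP-hard to approximate within $N^{1-\varepsilon}$ (Theorem 2).
3. On two-way streets, makespan can be approximated within $O(L\log L)$ for any number of groups, and within $O(\log L)$ for labeled robots (Theorem 3).
4. On two-way streets, approximating two-group makespan within $N^{1-\varepsilon}$ for some $\varepsilon>0$ is equivalent to approximating CVP within a polynomial factor (Theorem 4).

The constant $c$ is small and we do not optimize it. Our lower bounds use interchangeability and make no claim about labeled robots.

**Organization.** Section II gives the definitions. Section III proves the NP-hardness results, Section IV gives the algorithms, and Section V proves the equivalence with CVP. Section VI concludes.

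## II. Groups of Robots on Street Grids: Basic and Optimal Formulations

### A. The path planning problem

Robots occupy distinct vertices of a graph with $N$ vertices. In one step, each robot waits or crosses an edge. Two robots may not end a step on the same vertex or cross an edge in opposite directions. As in [2], robots may follow one another, and a fully occupied cycle may rotate.

**Problem 1.** The robots have given start vertices and are divided into groups. The groups have disjoint goal sets of matching sizes. Find a *plan*: a sequence of steps after which each group occupies its goal set.

An instance is *labeled* if every group is a single robot. With two groups, we call the robots red and blue.

A *street grid* is obtained from a rectangular grid graph, with at least three vertices on each side, by replacing every edge with a path of $L\ge20$ edges. The original vertices are *nodes*, the paths are *streets*, and the bounded faces are *blocks*. A street grid is an induced subgraph of the square lattice.

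Number the horizontal and vertical lines of nodes from $0$. Odd lines point right or up, and even lines point left or down. A plan is *one-way* if every move follows these directions. Plans need not be one-way unless we say so.

### B. Optimal formulations

The *arrival time* of a robot is the time of its last move, or $0$ if it never moves. Its *distance* is its number of moves. The four objectives are the maximum and the sum of the arrival times (*makespan* and *total time*), and the maximum and the sum of the distances. Makespan is at least maximum distance, and total time is at least total distance.

An $\alpha$-approximation runs in polynomial time and, on every solvable instance, returns a plan of cost at most $\alpha$ times the optimum. The graph is given explicitly.

### C. The closest vector problem

An instance of CVP consists of an integer matrix $B$ with independent columns and an integer vector $\mathbf t$. The task is to find an integer vector $z$ minimizing $\|Bz-\mathbf t\|_\infty$. We call CVP *polynomially approximable* if some polynomial-time algorithm achieves ratio $\sigma^a$, where $\sigma$ is the bit length of the instance and $a$ is a constant. Using the Euclidean norm gives the same notion. Hardness of lattice problems at polynomial factors is the standard assumption behind lattice cryptography [16].

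## III. Inapproximability of Two-Group Formulations

**Theorem 1.** *There is a constant $c>0$ such that the following hold for two-group instances on street grids.*

*(a) It is NP-hard to distinguish instances having a one-way plan of makespan at most $3$ from instances in which every plan has maximum distance at least $(L-1)/2$. This holds on instances with $(L-1)/2>3N^c$.*

*(b) Each of the four objectives is NP-hard to approximate within $N^c$.*

**Theorem 2.** *Suppose only one-way plans are allowed. For every $\varepsilon>0$, each of the four objectives is NP-hard to approximate within $N^{1-\varepsilon}$ on two-group instances on street grids.*

### A. Reducing linear equations to path planning: A sketch

In a cheap plan, the robot in the middle of a long, full street cannot leave it. The colors on the street then restrict the net flow through it. An all-red street carries only red flow, and an all-blue street carries only blue flow. An alternating street carries equal amounts of both.

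Each color is conserved at every node. Red and blue flows can therefore cross without interacting, and an alternating street ties them together. We represent variables by vertical blue flows and equations by horizontal red flows. Fig. 1 shows an example.

```
 3  o--r--o--b--o--r--o--b--o   →
    b     b     b     b     b
 2  o--r--o--r--o--r--o--r--o   ←
    *     x     b     x     b
 1  o--r--o--r--o--r--o--r--o   →
    b     b     b     b     b
 0  o--r--o--b--o--r--o--b--o   ←
    ↓     ↑     ↓     ↑     ↓
```

*Fig. 1. The instance for $y_1+y_2=1$. Streets are red (r), blue (b), mixed (x) or marker (∗). The marker sends one unit of red flow into horizontal line 1. That unit can leave only through the mixed streets.*

### B. Reducing linear equations to path planning: The details

Take a matrix $A\in\{0,1\}^{m\times n}$, an integer $\lambda\ge10$, and odd *heights* $h_1,\dots,h_n\ge2m+1$. Use the street grid with $L=2\lambda+1$ and nodes $(k,l)$, where $0\le k\le2n$ and $0\le l\le\max_jh_j$. Number the interior positions of each street $1,\dots,2\lambda$ in its direction.

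In both the start and the goal configuration, all interior positions are occupied and all nodes are empty. There are four types of street.

1. A *red* street holds only red robots.
2. A *blue* street holds only blue robots.
3. A *mixed* street is red at odd positions and blue at even positions.
4. A *marker* street is red except for one blue position, which is $\lambda$ at the start and $\lambda+1$ in the goal.

For the first three types, the start and goal colorings coincide.

Horizontal streets are red, except that the street between $(2j-1,l)$ and $(2j,l)$ is blue for $l\in\{0,h_j\}$. Vertical streets are blue, with the following exceptions between heights $2i-1$ and $2i$, for $1\le i\le m$. The street on vertical line $0$ is a marker, and the street on vertical line $2j-1$ is mixed if $A_{ij}=1$.

**Lemma 1.** *If $y\in\{0,1\}^n$ satisfies $Ay=\mathbf 1$, there is a one-way plan with makespan $3$ and total time $O\big(\lambda(mn+\sum_jh_jy_j)\big)$.*

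*Proof.* For each $j$ with $y_j=1$, form the *blue loop* with successive corners
$$(2j-1,0),\quad(2j-1,h_j),\quad(2j,h_j),\quad(2j,0).$$
For each row $i$, let $j$ be the unique column with $A_{ij}y_j=1$, and form the *red loop* with successive corners
$$(0,2i-1),\quad(2j-1,2i-1),\quad(2j-1,2i),\quad(0,2i).$$

All loops follow the street directions, and loops of one color are vertex-disjoint. Blue loops use only blue and mixed streets. Red loops use no blue street and contain every marker. A mixed street lies either on one loop of each color or on none.

Perform three steps.

1. All robots on blue loops advance. The front robot of each street, which is blue, enters a node.
2. The blue robots on nodes enter the next street of their loop. All robots inside streets of red loops advance. The front robot of each such street, which is red, enters a node.
3. The red robots on nodes enter the next street of their loop. On each mixed street in use, the blue robot at position $1$ moves to position $2$.

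No collision occurs. Each mixed street in use has shifted by two and regained its coloring. Every other street in use has shifted by one and received a robot of the right color. This is the goal configuration. The loops contain $O(mn+\sum_jh_jy_j)$ streets, and no robot outside them moves. ∎

Call the robot that starts at position $\lambda$ of a street its *anchor*. A plan is *anchored* if no anchor ever visits a node.

**Lemma 2.** *A plan that is not anchored has maximum distance at least $\lambda$ and total distance at least $\lambda^2/2$.*

*From an anchored plan one can compute $y\in\mathbb Z^n$ with $Ay=\mathbf 1$ and $\|y\|_\infty\le\lambda$. The plan has total distance at least $L\sum_jh_j|y_j|$. If the plan is one-way, then $y\ge0$.*

*Proof.* Robots cannot pass each other inside a street. When an anchor first reaches a node, every robot that started between it and that node has already visited the node. The anchor has then traveled at least $\lambda$. Together with these robots, it has traveled at least $1+2+\dots+\lambda$.

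Now take an anchored plan. Let $r(e)$ and $b(e)$ be the net numbers of red and blue robots that cross the first edge of street $e$ in its direction. Each street has equally many robots of a given color at the start and at the end, so the same net numbers cross its last edge. Nodes start and end empty. Hence both $r$ and $b$ are conserved at every node.

The anchor of $e$ ends at a goal of its own color, say at position $\lambda+\delta$. Since no robot passes it, $r(e)$ is the increase in the number of red robots behind it in the street, and likewise for $b(e)$. This gives the following values.

| Street | Red | Blue | Mixed ($\delta$ is even) | Marker ($\delta=1$) |
|---|---|---|---|---|
| $(r,b)$ | $(\delta,0)$ | $(0,\delta)$ | $(\delta/2,\delta/2)$ | $(1,0)$ |

At a node $(2j-1,l)$ with $0<l<h_j$, both horizontal streets are red. So $b$ has a common value $y_j$ on the lowest $h_j$ streets of vertical line $2j-1$. The table gives $|y_j|\le\lambda$, and $y_j\ge0$ in a one-way plan. These streets have identical start and goal colorings, so the net blue flow across each of their edges is $y_j$. This proves the distance bound.

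Finally, apply conservation of $r$ to the set of nodes on horizontal line $2i-1$. The marker brings in one unit. The mixed street of column $j$, if present, takes out $y_j$ units. Every other street leaving the set is blue. Thus $\sum_jA_{ij}y_j=1$. ∎

**Corollary 3.** *Fix $\varepsilon>0$, and set $h_j=2m+1$ and $\lambda=(30mn)^{\lceil3/\varepsilon\rceil}$. If $Ay=\mathbf 1$ has a 0/1 solution, then every $N^{1-\varepsilon}$-approximate plan is anchored. This holds for each objective, with or without the one-way restriction.*

*Proof.* We have $\lambda\le N\le60mn\lambda$, so $N^\varepsilon\ge(30mn)^3$. By Lemma 1, the optimum is at most $3$ for the two maximum objectives and at most $3N$ for the two sums. Since $3N^{1-\varepsilon}<\lambda$ and $3N^{2-\varepsilon}<\lambda^2/2$, Lemma 2 applies. ∎

*Proof of Theorem 2.* Deciding whether $Ay=\mathbf 1$ has a 0/1 solution is the NP-complete Exact Cover problem [17]. Assume that $A$ has no zero column, and run the approximation algorithm on the instance of Corollary 3. If a 0/1 solution exists, the output is an anchored one-way plan. Conversely, any such plan gives a nonnegative integer solution, and every nonnegative integer solution is 0/1. ∎

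### C. Systems with no small integer solution

On two-way streets the variables can be negative, so we need a gap between 0/1 solutions and arbitrary integer solutions. We first show that the form $Ay=\mathbf 1$ loses nothing.

**Lemma 4.** *Given a linear system with integer coefficients written in binary, one can construct in polynomial time a 0/1 matrix $A$ whose columns include the original variables. Every 0/1 solution of the system extends to a 0/1 solution of $Ay=\mathbf 1$. Every integer solution of $Ay=\mathbf 1$ restricts to a solution of the system.*

*Proof.* Add variables $e_1,e_0$ with equations $e_1=1$ and $e_1+e_0=1$. They serve as the constants $1$ and $0$. Rearrange each given equation so that both sides have nonnegative coefficients, and expand each side into terms of the form $2^iu$.

Process the weights $2^i$ in increasing order. While a side has at least two terms of weight $2^i$, replace three of them, padding with $e_0$ if needed. The replacement for $2^i(u+v+w)$ is $2^is+2^{i+1}s'$, where $s,s'$ are new variables subject to
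$$u+v+w=s+2s'.$$
A weight with $k$ terms produces $\lfloor k/2\rfloor$ carries, so the number of replacements is polynomial. At the end, equate the two sides weight by weight, using $e_0$ for missing terms. The new equations imply the original one. By binary addition, every 0/1 solution of the original extends to them.

Each new equation is homogeneous and has at most five variables. For each of its 0/1 solutions $\omega$, introduce a variable $z_\omega$. Replace the equation by
$$\sum_\omega z_\omega=1,\qquad u+\sum_{\omega:\,\omega(u)=0}z_\omega=1\quad\text{for each of its variables }u.$$
A 0/1 solution extends by setting one $z_\omega$ to $1$. Any integer solution has $u=\sum_\omega\omega(u)z_\omega$, and so satisfies the replaced equation. ∎

The next lemma is a version of the polynomial hardness of CVP. The encoding by power sums and the recovery of an assignment through valuations are due to [14]. Using a Hadamard matrix to pass from sparsity to the maximum norm is also a known device; compare [18]. We include a proof of the exact form we need.

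**Lemma 5.** *Given a 3-CNF formula $\psi$ and an integer $K\ge1$, one can construct, in time polynomial in $|\psi|$ and $K$, a 0/1 matrix $A$, a set $Y$ of its columns, and an integer $w\ge1$ with the following properties.*

*(a) If $\psi$ is satisfiable, then $Ay=\mathbf 1$ has a 0/1 solution with exactly $w$ ones in $Y$.*

*(b) Otherwise, every integer solution has more than $Kw$ nonzero entries in $Y$, and has $\|y\|_\infty>K$.*

*Proof.* Let $\psi$ have variables $1,\dots,s$ and $\mu$ clauses. Put
$$\kappa=56K^2(\mu+1),\qquad J=s\kappa^2+8\kappa.$$
Take the least prime $q>s+2(\kappa+1)sJ$. Set $P=\mathbb F_q\setminus\{1,\dots,s\}$ and $w=(\mu+1)|P|$.

A *type* is either $0$ or a pair $(C,\beta)$, where $\beta$ is a satisfying assignment to the variables of clause $C$. The set $Y$ consists of variables $y_{\tau,p,v}$, for types $\tau$, points $p\in P$ and values $v\in\mathbb F_q$. Impose the following conditions, with $0^0=1$.

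1. $\sum_vy_{0,p,v}=1$ and $\sum_\beta y_{(C,\beta),p,v}=y_{0,p,v}$, for all $p,v,C$.
2. For each $\tau$ and $0\le j\le J$, the function $p\mapsto\sum_vy_{\tau,p,v}v^j\in\mathbb F_q$ agrees on $P$ with a polynomial $M_{\tau,j}$ of degree at most $sj$.
3. For $\tau=(C,\beta)$ and each variable $i$ of $C$, condition 2 also holds, with some other polynomial, when $v^j$ is replaced by $\big((v-\beta_i)/(p-i)\big)^j$.
4. Fix a Sylvester Hadamard matrix of order between $q$ and $2q$, and index $q$ of its columns by $\mathbb F_q$. For each row $\eta$ and each $\tau,p$, require $\sum_v\eta_vy_{\tau,p,v}=z-z'$, with new variables $z,z'$.

Conditions 2 and 3 are homogeneous linear congruences modulo $q$. Write each with coefficients in $\{0,\dots,q-1\}$, and turn it into an integer equation by adding the binary digits of the quotient as variables. Lemma 4 then gives $A$.

*Completeness.* Interpolate a satisfying assignment at $1,\dots,s$ by a polynomial $f\in\mathbb F_q[X]$ of degree less than $s$. Set $y_{\tau,p,f(p)}=1$ for type $0$ and for the $\mu$ types that agree with the assignment. Set the rest of $Y$ to zero. All conditions hold with 0/1 auxiliary variables. For condition 3, note that $X-i$ divides $f-\beta_i$ for the chosen types.

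*Soundness.* If $\|y\|_\infty\le K$, condition 4 and orthogonality give $\sum_vy_{\tau,p,v}^2\le4K^2$ for all $\tau,p$. There are at most $7\mu+1$ types. So a solution violating either conclusion of (b) has at most $28K^2w$ nonzero entries in $Y$. We show that such a solution makes $\psi$ satisfiable.

Call $p$ *light* if at most $\kappa$ of the entries $y_{\tau,p,v}$ are nonzero. At least half the points are light, so there are more than $(\kappa+1)sJ$ light points. Let $E=\mathbb F_q(X)$. On polynomials in $E[W]$ of degree at most $J$, define an $E$-linear functional by $\Lambda_\tau(W^j)=M_{\tau,j}$.

*Step 1: an annihilating polynomial.* Fix $\tau$. Let $d\le\kappa$ be the largest number of entries $y_{\tau,p,v}\not\equiv0\pmod q$ at a light point. At a point attaining this number, the matrix $(M_{\tau,j+l})_{0\le j,l<d}$ evaluates to $V^{\mathsf T}DV$, with $V$ an invertible Vandermonde matrix and $D$ an invertible diagonal matrix. Thus the bilinear form $\Lambda_\tau(f_1f_2)$ is nondegenerate on polynomials of degree less than $d$. It follows that some monic $g_\tau\in E[W]$ of degree $d$ satisfies $\Lambda_\tau(W^jg_\tau)=0$ for $0\le j<d$.

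The matrix $(M_{\tau,j+l})$ with $0\le j\le J-d$ and $0\le l\le d$ has rank at most $d$ at every light point. Its minors of order $d+1$ have degree at most $(\kappa+1)sJ$, so they vanish identically. Every row is therefore an $E$-combination of the first $d$ rows. Hence $\Lambda_\tau$ vanishes on all multiples of $g_\tau$ of degree at most $J$. This includes the case $d=0$, where $g_\tau=1$.

*Step 2: a common root.* Condition 1 gives $\Lambda_0(1)=1$, so $\deg g_0\ge1$. It also gives $\Lambda_0=\sum_\beta\Lambda_{(C,\beta)}$ for each clause $C$. The product $G_C=\prod_\beta g_{(C,\beta)}$ has degree at most $7\kappa$, so $\Lambda_0(W^jG_C)=0$ for $j<\deg g_0$. The remainder of $G_C$ modulo $g_0$ has the same property, and is zero by nondegeneracy.

Fix a root $\alpha$ of $g_0$ in an algebraic closure of $E$. For each clause $C$, we can now choose $\beta$ with $g_{(C,\beta)}(\alpha)=0$.

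*Step 3: consistency.* For each variable $i$, fix an extension $\operatorname{ord}_i$ of the order of vanishing at $X=i$ to the algebraic closure. We claim that $\operatorname{ord}_i(\alpha-\beta_i)>0$ for each chosen type $\tau=(C,\beta)$ and each variable $i$ of $C$.

Put $Z=(W-\beta_i)/(X-i)$ and $d=\deg g_\tau$. Then $\Lambda_\tau(Z^j)$ equals the polynomial in condition 3. Indeed, after multiplication by $(X-i)^j$, the two are polynomials of degree at most $(s+1)J<|P|$ that agree on $P$.

Let $H_u=(\Lambda_\tau(Z^{u+j+l}))_{0\le j,l<d}$. Let $R$ be the matrix of multiplication by $Z$ on $E[W]/(g_\tau)$ in the basis $1,Z,\dots,Z^{d-1}$. For $u=s\kappa^2$, Step 1 gives
$$H_u=H_0R^u.$$
Both $H_0$ and $H_u$ have polynomial entries, and $\det H_0$ is nonzero of degree at most $sd(d-1)<u$. So every entry of $R^u$ has order greater than $-u$. The same holds for its eigenvalues, as one sees from an eigenvector coordinate of least order. One eigenvalue is $\big((\alpha-\beta_i)/(X-i)\big)^u$. Therefore $\operatorname{ord}_i(\alpha-\beta_i)-1>-1$, as claimed.

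The elements $\alpha$ and $\alpha-1$ cannot both have positive order. Hence the chosen assignments agree on shared variables, and together they satisfy $\psi$. ∎

*Proof of Theorem 1.* Apply Lemma 5 with $K=|\psi|$, padding $\psi$ so that $K$ is large. Let $A$ have $m$ rows and $n$ columns.

For (a), take $\lambda=K$ and $h_j=2m+1$. If $\psi$ is satisfiable, Lemma 1 gives a one-way plan of makespan $3$. Otherwise, by Lemmas 2 and 5, no plan is anchored, and every plan has maximum distance at least $\lambda=(L-1)/2$. Since $N$ is polynomial in $K$, part (a) follows. So does part (b) for makespan and maximum distance.

For the two sums, put $M=2mn+1$. Take $h_j=M$ for $j\in Y$ and $h_j=2m+1$ otherwise, and let $\lambda=10KwM$. If $\psi$ is satisfiable, Lemma 1 gives total time $O(\lambda wM)$. Otherwise, an anchored plan has total distance at least $LMKw$, and any other plan has total distance at least $\lambda^2/2\ge\lambda KwM$. The gap is $\Omega(K)$, and $N$ is again polynomial in $K$. ∎

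**Remark.** Crowding is not essential. Subdivide every edge into $s\ge2$ edges, for a constant $s$, and leave the robots and goals on the old vertices. The plan of Lemma 1 then takes $3s$ steps, and robots enter only vertices that were already empty. The proof of Lemma 2 is unchanged. Thus Theorem 1(b) holds at arbitrarily small constant density, and also when following and rotation are forbidden.

## IV. Approximability of the Makespan

In the rest of the paper, streets are two-way.

**Theorem 3.** *Consider an instance on a street grid, with any numbers of robots and groups, and let $T\ge1$ be its optimal makespan. In polynomial time one can find a plan with the following makespan:*

*(a) $O((T+L)\log L)$;*

*(b) $O(\gamma T\log L)$, given an integer $\gamma\ge1$ and an oracle that $\gamma$-approximates CVP on instances whose bit length is bounded by a fixed polynomial in $(N/L)\log L$;*

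*(c) $O(T\log\min\{2T,L\})$, with no oracle, if the instance is labeled.*

We use four known facts.

- **One group.** On a connected graph, a minimum-makespan plan for a single group can be found in polynomial time [1].
- **Full grids.** On a fully occupied rectangular grid with both sides at least $3$, a permutation with maximum displacement $d$ can be realized in $O(d)$ steps. Such a plan can be found in polynomial time [9, Theorem 3].
- **Cycle splitting.** A directed multigraph with in-degree equal to out-degree, and at most $\Delta$, at each vertex splits into $\Delta$ families of vertex-disjoint cycles. This is König's edge-coloring theorem, applied after padding with loops.
- **Periods.** A word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$ [19].

### A. Basic moves

A *junction* is a node of degree at least three. A *corridor* is a path between junctions whose interior vertices have degree two. It consists of one street, or of two streets meeting at a corner.

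*Sliding.* An order-preserving rearrangement inside a corridor, with displacement at most $d$, takes at most $d$ steps. Every robot walks straight to its destination.

For the next two moves, place a dummy robot on every empty vertex. Deleting the dummies afterwards leaves a valid sequence of steps.

*Running a circulation.* Let $F$ be an integer circulation with $|F|\le f$ on every edge. By cycle splitting, at most $2f$ steps of rotations send exactly $|F(e)|$ robots across each edge $e$, all in the direction of $F$. If the $|F(e)|$ vertices just upstream of $e$ are interior to its corridor, their occupants are exactly the robots that cross $e$.

*Permuting near a junction.* Let $\mathcal B(u,\rho)$ consist of the junction $u$ and the first $\rho$ interior vertices of each corridor at $u$, or the whole interior if it is shorter.

**Lemma 6.** *For $1\le\rho\le2L$, any permutation of $\mathcal B(u,\rho)$ can be realized in $O(\rho\log2\rho)$ steps, with all other robots restored to their places. Only robots on the boundaries of the blocks at $u$ move.*

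*Proof.* Choose a street $S$ at $u$ that is not on the outer boundary. The two blocks beside it form three paths $S,S',S''$ between its ends. Rotate $S\cup S'$, then $S'\cup S''$, then $S''\cup S$, each time moving the first-named path toward $u$.

The robot at $u$ goes to $S'$, back to $u$, and on to $S$. Its neighbor on $S$ goes to $u$, to $S''$, and back to $u$. Every other robot on the paths moves one edge and later moves back. These three steps therefore exchange the robot at $u$ with its neighbor on $S$. This is the familiar exchange on a $2\times3$ grid [9], [10].

Regard all of $S$ as a stack with top $u$. Regard the interior of each other corridor at $u$ as a stack with its top next to $u$. For each such corridor, some cycle bounding one or two blocks at $u$ contains both it and $S$, and avoids the remaining stacks. Rotating this cycle transfers the top robot between the two stacks. So we can transfer a robot between any two stacks in at most two steps, by way of $S$. Robots also enter and leave at the bottoms of the stacks, but the robots we track below never do.

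Every permutation is a product of two involutions. Cut the part of each stack inside $\mathcal B(u,\rho)$ into $O(1)$ segments of at most $L/4$ vertices. It then suffices to realize an involution supported on at most two segments. We track the robots of these segments.

If two segments lie in one stack, move everything above the upper segment to a second stack, and move that segment to a third. Now the segments lie in different stacks. Move everything above them to a stack containing neither. Then move the segments to that stack, and from there to $S$ if necessary. This takes $O(\rho)$ steps.

Using two other stacks, apply binary radix sort to the tracked robots so that partners under the involution become consecutive on $S$. This takes $O(\rho\log2\rho)$ steps. Move them off $S$ one at a time, and perform the three-step exchange once for each pair, when it is on top. No tracked robot goes deeper than the larger of its initial depth and $L/2$, apart from one temporary position on $S$. That position is available because $S$ includes its far end.

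Finally, undo all rotations except the exchanges, in reverse order. Without the exchanges, this would restore every robot. Each exchange swaps the roles of two partners, so the result is the required involution. ∎

Junctions whose coordinates agree modulo $3$ use disjoint block boundaries. Hence Lemma 6 can be applied at every junction in nine rounds.

### B. Routing and target assignment

First ignore the groups, and move the robots onto the union of the goal sets by an optimal one-group plan. This takes at most $T$ steps. Plans are reversible, so the remaining instance has makespan at most $2T$. From now on, the occupied set is the same at the start and in the goal.

*Proof of Theorem 3(a).* By bottleneck matching, assign each robot a goal of its group at distance at most $2T$. Assign each dummy its own vertex.

Divide the vertices into *cells* according to a nearest node, breaking ties arbitrarily. A cell has at most $2L+1$ vertices and contains at least $\ell=\lfloor(L-1)/2\rfloor$ interior vertices of each incident street. By Lemma 6, all cells can be permuted internally in $O(L\log L)$ steps, and so can all street interiors.

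A *cell move* sends at most $\ell$ robots from each cell to adjacent cells and preserves the number of robots in every cell. It can be carried out in $O(L\log L)$ steps, as follows.

1. Permute the cells to bring each departing robot into the street it must use.
2. Permute each street to exchange robots going in opposite directions, and to line up the surplus just upstream of the edge between the two cells.
3. Run the circulation formed by the surpluses.

Draw an arc from each robot's cell to its target cell. By cycle splitting, the arcs form $2L+1$ families of disjoint cycles. Process them in $O(1)$ batches of at most $\ell$ families. Complete each family in a batch to a permutation of the nodes: at each node it misses, add a robot of that cell not otherwise used in the batch, with the same cell as its destination.

Each permutation has displacement $O(T/L+1)$ on the unsubdivided grid, and so has a plan of that length there. Running the at most $\ell$ plans of a batch together gives $O(T/L+1)$ cell moves. After all batches, every robot is in its target cell. One more permutation of each cell finishes the plan. ∎

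This construction also shows that every instance on a two-way street grid is solvable.

*Proof of Theorem 3(b) and (c).* For (c), set $\gamma=1$. We run the procedure below for every integer $t\ge1$ with $\rho=(\gamma+3)t\le L/10$. We return the shortest valid plan found, counting also the plan from (a). If $t=2T$ is out of range, then $L=O(\gamma T)$ and (a) suffices. So assume $t=2T$.

*Admissible shifts.* Orient a corridor, and let $p_1<p_2<\cdots$ be its occupied interior positions. Let $a_i$ be the group now at $p_i$, and $b_i$ the group required there. The *depth* of a position is its distance to the nearest junction. Call $i$ *deep* if $p_i$ has depth greater than $t$.

An integer $F$ with $|F|\le t$ is *admissible* if, for every deep $i$, the indices $i\pm F$ exist and
$$|p_{i\pm F}-p_i|\le t,\qquad b_{i+F}=a_i,\qquad a_{i-F}=b_i.$$
If there is no deep index, only $0$ is declared admissible.

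In a plan of makespan at most $t$, the net flow $F^*$ is the same on every edge of the corridor, and $|F^*|\le t$. A robot that starts or ends at a deep index stays in the interior, so its index increases by $F^*$. If there is no deep index, no robot reaches the middle edge and $F^*=0$. In both cases, $F^*$ is admissible.

Fix one admissible shift $F_0$. Let $\Phi$ be the largest absolute value of an admissible shift. Let $g$ be the gcd of their differences, with $g=0$ if the shift is unique. A *candidate* is a number
$$F=F_0+gx,\qquad x\in\mathbb Z,\qquad|F|\le\gamma\Phi.$$

Cut each corridor at the two edges between depths $\rho$ and $\rho+1$. The pieces are the balls $\mathcal B(u,\rho)$ and the middle sections of the corridors. For a candidate $F$, the *crossers* at a cut are the $|F|$ nearest robots upstream of it, in the direction given by the sign of $F$. We claim the following.

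1. The crossers lie within $\gamma t$ of their cut, and $|p_i-p_{i-F}|\le\gamma t$ for every $i$ in the middle section.
2. We have $a_{i-F}=b_i$ for every $i$ in the middle section.
3. At each cut, the number of crossers from a given group, taken with the sign of $F$, is an affine function of $x$ with computable integer coefficients.

These are immediate if $\Phi=0$. Otherwise a deep index exists, and changing a deep index by at most $\Phi$ changes the position by at most $t$. In particular, robots occur throughout the deep part with gaps of at most $t$. Applying the bound $\gamma$ times proves claim 1. All positions involved have depth greater than $2t$.

Consider the word $(a_i)$ restricted to depth greater than $2t$. It has at least $4\Phi$ letters, because $L\ge40t$. If $F'$ is admissible and $i$ is in this range, then $i+F'$ is deep, so
$$a_i=b_{i+F'}=a_{i+F'-F_0}.$$
Thus each nonzero $|F'-F_0|\le2\Phi$ is a period of the word. If $g\ne0$, it follows that $g$ is a period. This gives $a_{i-F}=a_{i-F_0}=b_i$, which is claim 2. Increasing $F$ by $g$ adds one full period to the signed count, which gives claim 3.

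*Choosing the shifts.* For each ball and each group, write one equation: the present number of robots, plus the signed numbers of incoming crossers, equals the number of goals. By claim 3, this is an integer linear system with one unknown $x_e$ for each corridor with $g_e\ne0$.

The shifts $F_e^*$ solve this system. Indeed, in the plan that defines them, deep robots shift by $F_e^*$ and no other robot reaches a cut. They also satisfy $|F_e^*|\le\Phi_e$.

The integer solutions form a translate of a lattice, which can be computed in polynomial time [20]. After clearing denominators, minimizing
$$\max_{e:\,g_e\ne0}|F_e|/\Phi_e$$
over these solutions is a CVP instance. There are $O(N/L)$ unknowns, and the equations have coefficients of size $O(L)$. After redundant equations are discarded, the instance has bit length polynomial in $(N/L)\log L$. The oracle returns a solution in which every $F_e$ is a candidate.

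In a labeled instance, a deep robot has only one goal. Every admissible shift is then unique, so there are no unknowns and the oracle is not needed.

*Executing the shifts.* Summing the equations over the groups shows that $F$ is a circulation, and $|F_e|\le\gamma t$. Slide the crossers up against their cuts and run $F$. Exactly these robots cross the cuts.

Each middle section now holds, in order, the robots with original indices $i-F$, where $i$ ranges over that section. Each is within $O(\gamma t)$ of $p_i$, which is a goal of its group by claim 2. Slide it there. Each ball holds the right number of robots from each group, so Lemma 6 finishes the plan. The total is $O(\rho\log2\rho)$ steps, with $\rho=O(\gamma T)$ and $\rho\le L$. ∎

## V. Equivalence with the Closest Vector Problem

**Theorem 4.** *The following are equivalent.*

1. *CVP is polynomially approximable.*
2. *For some $\varepsilon>0$, makespan on street grids has an $N^{1-\varepsilon}$-approximation for any number of groups.*
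3. *For some $\varepsilon>0$, makespan on street grids has an $N^{1-\varepsilon}$-approximation for two groups.*

*Statement 1 also follows from a two-group $N^{1-\varepsilon}$-approximation on street grids for any of the other three objectives.*

*Proof.* Assume statement 1. Theorem 3(b) applies with $\gamma=\lceil((N/L)\log L)^a\rceil$ for some constant $a$. The better of the plans from parts (a) and (b) has ratio $O(\min\{\gamma,L\}\log L)$. Since
$$\min\{\gamma,L\}\le(\gamma L^a)^{1/(a+1)}=O\big((N\log L)^{a/(a+1)}\big),$$
statement 2 follows. Statement 3 is a special case of statement 2.

Now assume a two-group $N^{1-\varepsilon}$-approximation for any one of the four objectives. Let $(B,\mathbf t)$ be a CVP instance of bit length $\sigma$ and optimum $D\le2^\sigma$. By Cramer's rule, an optimal $z$ has bit length polynomial in $\sigma$.

For $k=0,\dots,\sigma+1$, form the system $Bz-\mathbf t=u$. Write each coordinate of $z$ as a difference of two binary numbers of sufficient length. Write each coordinate of $u$ as a difference of two $k$-bit numbers. The digits are the variables. This system has a 0/1 solution whenever $D\le2^k-1$.

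Apply Lemma 4, build the instance of Corollary 3, and run the approximation algorithm. For the least $k$ with $D\le2^k-1$, the output is anchored. Lemma 2 then gives an integer solution whose variables have absolute value at most $\lambda$. The corresponding integer vector $z$ satisfies
$$\|Bz-\mathbf t\|_\infty\le2\lambda(2^k-1)\le4\lambda D.$$
Return the best vector found over all $k$. Since $\lambda$ is polynomial in $\sigma$, statement 1 holds. ∎

**Remark.** For makespan on two-way street grids, a many-one reduction cannot raise the exponent in Theorem 1 above $1/2$ unless NP = coNP. To see this, consider distinguishing makespan at most $T$ from makespan greater than $CT\sqrt N\log N$, for a large constant $C$. If $L=O(T\sqrt N)$, Theorem 3(a) decides the question. Otherwise, the proof of Theorem 3(b), with $\gamma=\Theta(N/L)$, reduces it to gap CVP in the maximum norm, with a factor at least a large constant times the dimension. That problem is in coNP, by the bound of [21] for Euclidean factor $O(\sqrt{\text{dimension}})$ and comparison of the two norms.

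## VI. Conclusion and Discussion

On street grids, the approximability of the makespan is not monotone in the number of groups. One group can be planned optimally, and labeled robots can be planned within a logarithmic factor. With two groups, no efficient planner can guarantee makespan $N^c$ even when three steps suffice, unless P = NP. Since the labeled problem is well approximable, this polynomial loss comes from assigning goals.

The results also bear on the environment design proposed in [2]. Removing opposite traffic does not restore approximability, as Theorem 2 shows. Shortening the stretches on which robots cannot pass does help: on two-way street grids, the best ratio for makespan is linear in the street length, up to a logarithmic factor.

Three questions remain open. The first is the largest exponent for which Theorem 1 holds. The second is whether the logarithms in Theorem 3 can be removed. The third is whether a lattice oracle also suffices for the other three objectives.
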